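# LEARNING WITH AN EXACT CONSTRAINT CAN BEAT THE BEST EXAMPLE WEIGHTS IN IMBALANCED LINEAR CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Example weights for imbalanced classification are often learned from a small balanced validation set. To learn them more accurately, Liu et al. (2022) move the weights and the model together so that the training gradient stays fixed. For binary linear classifiers, we determine what perfectly chosen weights could achieve and what this constraint computes.

First, for two high-dimensional Gaussian classes with a common covariance, under growth conditions on the means and sample sizes, we find the exact limiting balanced error of the best nonnegative example weights. Second, we find the limit of an exact form of the method of Liu et al. on separable data. This form uses the exponential loss, logarithmic weights, the full Hessian, and a projection that is the identity for linearly independent inputs. Its limit is the maximum-margin classifier plus a validation correction in whitened coordinates.

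Together, these results give an exponential separation. On an explicit Gaussian problem in dimension $d$, with one minority training example and one validation example per class, the method has vanishing error with slightly more than linearly many majority examples. The best weights stay at chance level until there are $e^{(1/4+o(1))d}$ majority examples.

## 1 INTRODUCTION

A classifier trained on a few examples of one class and many of another tends to fail on the rare class. The problem is especially severe when a linear classifier is fitted to high-dimensional features. Ten minority examples in several hundred dimensions can typically be separated from thousands of majority examples by their noise alone.

The usual remedy is to weight the examples, for instance by inverse class frequency. On separable data, however, fixed weights do not change the limiting direction of gradient descent (Byrd & Lipton, 2019; Xu et al., 2021). Zhai et al. (2023) extended this to varying weights with positive limits, and concluded that progress requires new losses or methods beyond reweighting. Modified losses do change the limit (Kini et al., 2021; Wang et al., 2022). Like reweighting, they produce a nonnegative combination of the signed training inputs.

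Another line of work learns one weight per example from a balanced validation set. Ren et al. (2018) and Hu et al. (2019) estimate the effect of a weight from a single training step. Liu et al. (2022) argued that this estimate is too local. They added *learning with a constraint*, a step that changes the weights and the model together while holding the training gradient fixed, and reported the largest gains under extreme imbalance. Their work raises two questions. *How good would the classifier be if the weights were learned with perfect accuracy? Is the constraint only a better way to approach that classifier?*

In this paper, we answer both questions for binary linear classifiers, with three results.

1. **The value of the best weights (Theorem 2).** Consider two Gaussian classes with common covariance $\Sigma$, with $n$ minority examples and imbalance ratio $\rho\to\infty$. Under growth conditions on the means and sample sizes, we compute the limiting error of the best nonnegative weights, chosen with full knowledge of the distribution. Weights can remove a fraction $p_j$ of the minority sampling noise in the $j$-th principal direction, subject to the budget $\sum_jp_j^2\le 2n\log\rho$. If this budget is small compared with $\operatorname{tr}\Sigma^2/\|\Sigma\|^2$, no weights improve asymptotically on the difference of the class means.

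2. **The limit of the combined method (Theorem 1).** We study the method of Liu et al. with the exponential loss, logarithmic weights and the full Hessian. We add a projection when the inputs are linearly dependent. For separable data and small step sizes, both objectives tend to zero at rate $O(1/t)$, and we identify the limiting classifier.

3. **An exponential separation (Theorems 3 and 4).** We give conditions on Gaussian data, including a large Mahalanobis distance between the classes, under which this classifier has vanishing error. On an explicit problem, $d\log d$ majority examples suffice. The best weights pass from error $1/2$ to error $0$ at a sharp threshold that is exponential in $d$.

Thus the exact constraint can achieve something that no improvement in the accuracy of the weights can. We make no claim about the diagonal Hessian approximation that Liu et al. implemented, or about trained feature extractors.

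Section 2 defines the set of models that weights can reach. Section 3 analyzes the combined method, and Section 4 compares it with the best weights. Sections 5 and 6 discuss related work and conclude. The formal theorems and their proofs are in the Appendix.

## 2 PRELIMINARIES AND NOTATIONS

The training set consists of $N$ pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, where $+1$ is the minority label. The validation set has $M$ pairs. A model $\theta=(\omega,b)\in\mathbb R^K$, with $K=d+1$, predicts the sign of $\omega^Tx+b$. We write $z_i=y_i(x_i,1)$ for the signed training inputs and $v_j$ for the signed validation inputs, and set $Z=(z_1,\dots,z_N)$. The pseudoinverse is $Z^+$, and $\odot$ is the entrywise product.

**Learning to Weight Examples.** For weights $w\ge0$, a nonincreasing loss $\ell$ and a penalty $\lambda_0\ge0$, the model objective is

$$\mathcal L_{train}(\theta,w)=\sum_{i=1}^N w_i\,\ell(z_i^T\theta)+\frac{\lambda_0}{2}\|\omega\|^2. \tag{1}$$

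The meta-objective asks for weights whose trained model makes $\mathcal L_{val}(\theta)=\frac1M\sum_j\ell(v_j^T\theta)$ small.

**The Models That Weights Can Reach.** Define

$$\mathcal C=\Big\{(\omega,b):\ \omega=\sum_i\alpha_iy_ix_i,\ \ \alpha\ge0,\ \ b\in\mathbb R\Big\}. \tag{2}$$

Let $\mathcal C_0$ be the subset obtained with $\sum_i\alpha_iy_i=0$. The following standard observations explain these sets.

* A gradient step on a nonincreasing loss adds a nonnegative multiple of each $y_ix_i$ to $\omega$. Training from $\omega=0$ therefore stays in $\mathcal C$. The nonnegative weights, losses, minibatches and step sizes may change arbitrarily over time, and weight decay may multiply $\omega$ by factors in $[0,1]$.
* If $\lambda_0>0$, every stationary point of Eq. 1 is in $\mathcal C_0$, with $\alpha_i=w_i|\ell'(z_i^T\theta)|/\lambda_0$.
* Conversely, take the logistic loss and $\lambda_0>0$. A point $\theta\in\mathcal C_0$ with $\alpha\ne0$ is the unique minimizer of Eq. 1 for the weights $w_i=\lambda_0\alpha_i/|\ell'(z_i^T\theta)|$.

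Hence, under plain or stochastic gradient descent from zero, $\mathcal C$ contains the outputs of class weighting, resampling, focal loss (Lin et al., 2017), and logit and margin adjustment (Menon et al., 2021; Kini et al., 2021). It contains the outputs of the methods of Ren et al. and Hu et al. with nonnegative weights. It also contains the exact solution of the penalized bilevel problem for any validation set. By *the best weights* we mean the best model in $\mathcal C$. Preconditioned optimizers such as Adam, and transformations of the inputs, can leave $\mathcal C$.

## 3 WHAT THE COMBINED METHOD LEARNS

In Section 3.1 we derive an exact form of learning with a constraint. In Section 3.2 we combine it with the one-step method, as Liu et al. do, and describe the limit.

### 3.1 LEARNING WITH AN EXACT CONSTRAINT

Throughout this section, $\ell(u)=e^{-u}$ and $\lambda_0=0$. We write $w_i=e^{\phi_i}$ and update $\phi$, which keeps the weights positive. Let $q_i=\exp(\phi_i-z_i^T\theta)$ and $Q=\operatorname{diag}(q)$. Then

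$$\mathcal L_{train}=\|q\|_1,\qquad \nabla_\theta\mathcal L_{train}=-Zq,\qquad H=\nabla^2_\theta\mathcal L_{train}=ZQZ^T .$$

The constraint of Liu et al. requires $Zq$ to stay fixed. Differentiating it gives $H\,d\theta=ZQ\,d\phi$. Within the span of the training inputs, the derivative of $\theta$ with respect to $\phi$ is therefore $J=H^+ZQ$.

Let $\Pi=Z^+Z$ be the orthogonal projection onto the range of $Z^T$. The constraint step is

$$\Delta\phi=-\eta'\,\Pi J^T\nabla\mathcal L_{val}(\theta),\qquad \Delta\theta=J\,\Delta\phi. \tag{3}$$

When the $z_i$ are linearly independent, $\Pi=I$. Eq. 3 is then Eqs. 8 and 9 of Liu et al., written for logarithmic weights and without the diagonal approximation.

The matrix $HH^+$ projects onto the range of $Z$, so $\Pi J^T=Z^+HH^+=Z^+$. Transposing gives $J\Pi=(Z^+)^T$. Hence Eq. 3 is equivalent to

$$\Delta\phi=-\eta'Z^+\nabla\mathcal L_{val}(\theta),\qquad \Delta\theta=(Z^+)^T\Delta\phi=-\eta'(ZZ^T)^+\nabla\mathcal L_{val}(\theta). \tag{4}$$

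The weights have canceled, so one factorization of $Z$ serves for the whole run. Moreover, $Z^T\Delta\theta=\Delta\phi$. The step therefore leaves $q$ unchanged, and the constraint holds exactly for every step size.

### 3.2 THE LIMIT OF LEARNING IN A COMBINED WAY

Algorithm 1 follows the order of the combined algorithm of Liu et al. Lines 1–3 are the one-step method of Hu et al.

> **Algorithm 1: The combined method with an exact constraint**
>
> **Input:** step sizes $\eta,\eta_w,\eta'$ and an integer $T'\ge1$.
>
> Start from $\theta=0$ and $\phi=0$. For $t=0,1,2,\dots$:
> 1. Set $\tilde\theta=\theta+\eta Zq$.
> 2. Update $\phi\leftarrow\phi-\eta_w\eta\;q\odot Z^T\nabla\mathcal L_{val}(\tilde\theta)$.
> 3. Recompute $q$ and update $\theta\leftarrow\theta+\eta Zq$.
> 4. Apply the step in Eq. 3 to $(\theta,\phi)$, $T'$ times.

We use the following separability condition.

**(S)** Some $\theta$ satisfies $z_i^T\theta>0$ for all $i$, and some $\theta'\in\operatorname{range}(Z)$ satisfies $v_j^T\theta'>0$ for all $j$.

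The two separators may differ. Define the maximum-margin classifier and its correction by

$$\hat\theta=\arg\min\{\|\theta\|:\ z_i^T\theta\ge1\ \text{for all } i\}, \tag{5}$$

$$\hat u=\arg\min\Big\{\sum_{i=1}^N(z_i^Tu)^2:\ u\in\operatorname{range}(Z),\ \ v_j^T(\hat\theta+u)\ge1\ \text{for all } j\Big\}. \tag{6}$$

Under (S) and for small step sizes, Theorem 1 in Appendix A.1 shows that both losses are $O(1/t)$, and that

$$\frac{\theta_t}{\log t}\to\theta^\star:=\hat\theta+\hat u,\qquad w_{t,i}=t^{\,z_i^T\hat u+o(1)}. \tag{7}$$

The method thus makes the smallest change to the training scores that gives every validation example unit margin. The limit does not depend on $T'$ or on the admissible step sizes.

The norm in Eq. 6 is what matters for imbalance. Every majority example contributes to it, so a correction is expensive in any direction in which the majority class varies. In effect, the method whitens the validation examples with the training inputs.

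## 4 COMPARISON WITH THE BEST WEIGHTS

We first describe the data model. We then evaluate the best weights and the combined method, and compare them at different imbalance ratios.

### 4.1 SETUP

**Data.** Given the label $y$, the input has distribution $\mathcal N(\mu+y\delta,\Sigma)$. We assume $\mu^T\delta=0$, which says that the class means have equal norm. The eigenvalues of $\Sigma$ are $1=\lambda_1\ge\dots\ge\lambda_d>0$.

The training set has $n$ minority and $N_-=N-n$ majority examples, and $\rho=N_-/n$. The validation set has $m$ examples of each class. All examples are independent. Limits are taken along a sequence of such problems with $d\to\infty$, and every parameter may depend on $d$.

**Evaluation.** We use the balanced test error

$$\operatorname{Err}(\omega,b)=\frac12\sum_{y=\pm1}\Pr\big(y(\omega^Tx+b)\le0\mid y\big).$$

Chance level is $1/2$. The standard normal distribution function is $\Phi$.

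### 4.2 RESULTS FOR THE BEST WEIGHTS

Let $\sigma^2=\operatorname{tr}\Sigma^2/n$. We assume:

* **(A1)** $\rho\to\infty$, $\log(2n)=o(\sigma^2)$ and $\log N=O(\sigma^2)$.
* **(A2)** $\delta^T\Sigma\delta\,\log N=o(\sigma^2)$.
* **(A3)** $\sigma^2=o(\mu^T\Sigma\mu)$.

Condition (A1) describes a minority class that is small relative to the effective dimension. Condition (A2) says that noise along $\delta$ is not the main difficulty. Condition (A3) says that the features are far from centered, and it is needed only for $\mathcal C$, not for $\mathcal C_0$. It excludes cases such as $\mu=0$, where the majority class alone reveals $\delta$.

Define $R\in[0,1]$ by

$$R^2=\min\Big\{\frac{\sum_j\lambda_j^2(1-p_j)^2}{\sum_j\lambda_j^2}:\ p\in\mathbb R^d,\ \ \sum_jp_j^2\le2n\log\rho\Big\}. \tag{8}$$

Suppose that $2\|\delta\|^2/\sigma\to\tau<\infty$ and $R\to R_0$, where the two limits are not both zero. Theorem 2 in Appendix A.2 shows that, in probability,

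$$\inf_{\theta\in\mathcal C}\operatorname{Err}(\theta)\ \to\ \Phi(-\tau/R_0). \tag{9}$$

For comparison, the difference of the two sample means, with its best bias, has limiting error $\Phi(-\tau)$. This is the direction of the first gradient step under inverse class frequency weights. Learning the weights can therefore multiply the signal-to-noise ratio by exactly $1/R_0$.

The triangle inequality gives

$$R\ge1-\sqrt{2n\log\rho/\operatorname{tr}\Sigma^2}. \tag{10}$$

So if $n\log\rho=o(\operatorname{tr}\Sigma^2)$, learned weights gain nothing in the limit, even with an unlimited validation set. If $\Sigma$ has $k$ unit eigenvalues and the others contribute $o(k)$ to $\operatorname{tr}\Sigma^2$, then $R=(1-\sqrt{2n\log\rho/k})_++o(1)$. In this sense, each minority example allows the weights to cancel $2\log\rho$ noise directions.

### 4.3 RESULTS FOR THE COMBINED METHOD

Let $\Delta^2=\delta^T\Sigma^{-1}\delta$. We assume:

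* **(B1)** $n\log N=o(\operatorname{tr}\Sigma)$ and $\operatorname{tr}\Sigma=O(n\|\mu\|^2)$.
* **(B2)** $d\,(m+n/m)=o(N)$.
* **(B3)** $(1+d/m)\log(2m)=o(\Delta^2)$.

Under these conditions, Theorem 3 in Appendix A.3 shows that $\operatorname{Err}(\theta^\star)\to0$ in probability. The signal enters Eq. 9 through its Euclidean length $\|\delta\|$, but enters (B3) through its Mahalanobis length $\Delta$. These can be very different when the classes differ in a direction of small variance.

### 4.4 RESULTS OF DIFFERENT IMBALANCE RATIOS

Fix $n,m\ge1$ and take

$$\Sigma=\operatorname{diag}(1,\dots,1,1/d),\qquad \delta=d^{1/8}e_d,\qquad \mu=d\,e_1. \tag{11}$$

The choice of axes is only for notation, since both Algorithm 1 and $\mathcal C$ are equivariant under rotations.

We strengthen the competitor by letting it also train on the validation examples. Let $\mathcal C^{all}$ be the set in Eq. 2 formed from both samples. This also covers two-phase training by gradient descent, which fine-tunes on the validation set. Table 1 summarizes Theorem 4 in Appendix A.4.

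**Table 1:** Limiting balanced error on the problem in Eq. 11, for fixed $\varepsilon\in(0,1)$

| Method | Training set size | Error |
|---|---|---|
| Algorithm 1, as $t\to\infty$ | $N/d\to\infty$ and $\log N=o(d)$ | $0$ |
| Best model in $\mathcal C^{all}$ | $N\to\infty$ and $\log N\le(1-\varepsilon)\frac{d}{2(n+m)}$ | $1/2$ |
| Best model in $\mathcal C^{all}$ | $\log N\ge(1+\varepsilon)\frac{d}{2(n+m)}$ | $0$ |

Two observations follow. First, the gain does not reside in the learned weights. In the regime of the first row, retraining from zero with the weights returned by Algorithm 1 gives a model in $\mathcal C$, which is at chance level. The gain comes from the model update in Eq. 3.

Second, the separation does not require the projection $\Pi$. Theorem 4 also gives an overparameterized version of the problem in which $\Pi=I$ and the errors are still $0$ and $1/2$.

## 5 RELATED WORK

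Earlier theory can be grouped by whether the weights are prescribed or learned.

**Prescribed Weights and Losses.** Gradient descent on separable data converges in direction to the maximum-margin classifier (Soudry et al., 2018). This remains true for fixed weights (Xu et al., 2021) and for weights with positive limits (Zhai et al., 2023). Our Lemma 1 adapts the residual argument of Soudry et al. to moving margins. Kini et al. (2021) and Wang et al. (2022) change the limit through the loss. Mor & Carmon (2025) derive closed-form error approximations for class-level adjustments with isotropic Gaussian classes. Theorem 2 optimizes over all example-level choices at once, allows general spectra, and includes exponential imbalance ratios.

Chatterji et al. (2023) show that extra majority data do not improve minimax rates in a nonparametric model. In our problem they are decisive, but weights need exponentially many to benefit. Chen & Feng (2026) prove a limitation of nonnegative weights in transfer learning, caused by reversed source labels. Our limitation arises with correct labels and unchanged class distributions.

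Owen (2007) describes infinitely imbalanced logistic regression in fixed dimension, where the majority distribution is exponentially tilted to match the minority mean. Our threshold quantifies the sample size that such matching needs in high dimension. Its exponent is the one familiar from importance sampling (Chatterjee & Diaconis, 2018). Our proof also uses the view of a linear classifier as a difference of points in two convex hulls (Bennett & Bredensteiner, 2000).

**Learned Weights.** The one-step updates are due to Ren et al. (2018) and Hu et al. (2019). The constraint and the combined algorithm are due to Liu et al. (2022), whose convergence analysis concerns the validation loss and its gradient. Ivanova & Ablin (2023) show that warm-started reweighting can produce very sparse weights. Xiao & Chen (2024) prove global convergence of a penalty method for least-squares data cleaning. Vicol et al. (2022) study implicit bias in overparameterized bilevel problems, and observe that warm starts can store information about the outer objective in the model. Eq. 7 makes that effect explicit for separable classification, and Theorem 4 shows its statistical value.

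Whitening a few positive examples with background statistics is an established technique (Hariharan et al., 2012). Our contribution is to show that the exact constraint performs this whitening implicitly, and that nonnegative weights can need exponentially many examples to match it.

## 6 CONCLUSION

Under (A1)–(A3), we found the exact limiting value of the best example weights for Gaussian classes. It depends on the majority sample only through the logarithm of the imbalance ratio. We also identified the limit of learning with an exact constraint for linear models with the exponential loss, and showed that it can need exponentially fewer majority examples than any weights.

Our guarantees for the test error concern the limit $t\to\infty$, for which we prove only a logarithmic rate of convergence in direction. The diagonal Hessian, the logistic loss in Algorithm 1, multiple classes and trained features remain open.

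## A APPENDIX

Auxiliary notation is local to each subsection unless we refer back to it.

### A.1 CONVERGENCE PROOF OF THE COMBINED METHOD

We first prove a lemma about sequences that grow logarithmically. We then apply it to the training steps and to the constraint steps in turn.

**Lemma 1.** *Let finitely many inequalities $c_j^Tx\ge\beta_j$ be feasible, with least-norm solution $\hat x$. Let $0\le p<1$. Suppose that $x_{t+1}=x_t+\sum_jr_{tj}c_j$, where $0<r_{tj}=O(1/t)$ and*

$$c_j^Tx_t=\beta_j\log t-\log(t\,r_{tj})+O(\log^pt).$$

*Then $x_t=\hat x\log t+O(\log^{(1+p)/2}t)$.*

*Proof.* Let $e_t=x_t-\hat x\log t$. Then

$$e_{t+1}-e_t=\sum_jr_{tj}c_j-\hat x\log(1+1/t)=O(1/t),$$

$$c_j^Te_t=(\beta_j-c_j^T\hat x)\log t-\log(t\,r_{tj})+O(\log^pt). \tag{12}$$

The first term of Eq. 12 is nonpositive. Since $-u\log u\le1$ for $u>0$, we get $r_{tj}c_j^Te_t\le O(t^{-1}\log^pt)$.

By the KKT conditions, $\hat x$ is a nonnegative combination of those $c_j$ with $c_j^T\hat x=\beta_j$. For these $j$, Eq. 12 and $tr_{tj}=O(1)$ give $c_j^Te_t\ge-O(\log^pt)$. Hence $\hat x^Te_t\ge-O(\log^pt)$.

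Combining these bounds gives $\|e_{t+1}\|^2-\|e_t\|^2\le O(t^{-1}\log^pt)$. Summing over $t$ proves the lemma. □

**Theorem 1.** *Assume (S). There is $\eta_0>0$, depending only on the data, such that the following holds. Run Algorithm 1 with $0<\eta\le\eta'\le\eta_0$, $0\le\eta_w\le\eta_0$ and any fixed $T'\ge1$. Then $\mathcal L_{train}(\theta_t,w_t)=O(1/t)$, $\mathcal L_{val}(\theta_t)=O(1/t)$, and*

$$\theta_t=(\hat\theta+\hat u)\log t+O(\log^{3/4}t),\qquad \phi_t=Z^T\hat u\,\log t+O(\log^{3/4}t).$$

*The implied constants may depend on the data, the step sizes and $T'$.*

*Proof.* Let $a_j=Z^+v_j$. For $u\in\operatorname{range}(Z)$ we have $a_j^TZ^Tu=v_j^Tu$. By (S), each of the families $\{z_i\}$ and $\{a_j\}$ therefore lies in an open halfspace. So there is $\gamma\in(0,1]$ such that

$$\Big\|\sum_ir_iz_i\Big\|\ge\gamma\|r\|_1\quad\text{and}\quad\Big\|\sum_jr_ja_j\Big\|\ge\gamma\|r\|_1\qquad\text{for all } r\ge0.$$

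Let $B\ge1$ bound the norms of all $z_i$, $v_j$ and $a_j$. Set $\bar L=4B^2N/\gamma^2$ and $\eta_0=\gamma^2/(32B^2\bar L)$. In particular, $\eta_0B^2N\le1/128$.

We need one descent inequality. Let $\{c_j\}$ be either family, let $r\ge0$, and put $S=\|r\|_1$ and $g=\sum_jr_jc_j$. If $h>0$ and $hB^2S\le1/2$, the bound $e^{-u}\le1-u+u^2$ for $|u|\le1$ gives

$$\sum_jr_je^{-hc_j^Tg}\le S-h\|g\|^2+h^2B^2S\|g\|^2\le S-\tfrac12h\gamma^2S^2. \tag{13}$$

*Step 1: both losses are $O(1/t)$.* Let $A_t$ and $L_t$ be the training and validation losses at the start of iteration $t$. Thus $A_0=N$ and $L_0=1$. We prove by induction that $A_t\le N$ and $L_t\le\bar L$.

In line 1, $\mathcal L_{val}(\tilde\theta)\le e^{\eta B^2N}L_t\le2L_t$. Since $\|\nabla\mathcal L_{val}\|\le B\mathcal L_{val}$, line 2 changes $\phi_i$ by at most

$$2\eta_w\eta B^2L_tq_i\le\eta\gamma^2q_i/16. \tag{14}$$

The training loss $A'$ after line 2 therefore satisfies $|A'-A_t|\le\eta\gamma^2A_t^2/8\le A_t/10$. Eq. 13 applies to line 3, and line 4 leaves $q$ unchanged. Hence

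$$A_{t+1}\le A'-\tfrac12\eta\gamma^2A'^2\le A_t-\tfrac14\eta\gamma^2A_t^2. \tag{15}$$

After line 3, the validation loss is at most $e^{2\eta B^2A_t}L_t\le2\bar L$. By Eq. 4, a constraint step has $\Delta\phi=\eta'\sum_jr_ja_j$ with $r_j=e^{-v_j^T\theta}/M$, and it changes $v_j^T\theta$ by $a_j^T\Delta\phi$. By Eq. 13, each such step increases $1/\mathcal L_{val}$ by at least $\eta'\gamma^2/2$. Thus

$$\frac1{L_{t+1}}\ge\frac{1-2\eta B^2A_t}{L_t}+\frac{\eta'\gamma^2}{2}. \tag{16}$$

Since $2\eta B^2N/\bar L=\eta\gamma^2/2\le\eta'\gamma^2/2$, we obtain $L_{t+1}\le\bar L$. This closes the induction.

Eq. 15 gives $1/A_{t+1}\ge1/A_t+\eta\gamma^2/4$. Hence $2\eta B^2A_t\le C/(t+1)$ for some $C$. Let $c=\min\{1,\eta'\gamma^2/(2+2C)\}$. If $1/L_t\ge c(t+1)$, then Eq. 16 gives

$$1/L_{t+1}\ge c(t+1)-cC+c(1+C)=c(t+2).$$

The hypothesis holds at $t=0$, so $L_t=O(1/t)$.

*Step 2: the training steps.* Write $\theta_t=\xi_t+u_t$, where $\xi_t$ sums the updates of line 3 and $u_t$ sums those of line 4. Likewise write $\phi_t=\psi_t+s_t$ for lines 2 and 4. By Eq. 4, $s_t=Z^Tu_t$ and $u_t=(Z^+)^Ts_t$. By Step 1 and the left side of Eq. 14, the increments of $\psi_t$ are $O(t^{-2})$, so $\psi_t$ is bounded. Now

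$$\xi_{t+1}=\xi_t+\sum_ir_{ti}z_i,\qquad r_{ti}=\eta\exp(\psi_{t+1,i}-z_i^T\xi_t)=O(1/t).$$

Lemma 1 with $\beta_i=1$ and $p=0$ gives $\xi_t=\hat\theta\log t+O(\log^{1/2}t)$.

*Step 3: the constraint steps.* Let $\theta_{t,k}$ be the model before the $k$-th constraint step of iteration $t$. Then

$$s_{t+1}=s_t+\sum_jr_{tj}a_j,\qquad r_{tj}=\frac{\eta'}M\sum_{k=1}^{T'}e^{-v_j^T\theta_{t,k}}=O(1/t).$$

Step 1 gives $\theta_{t,k}=\theta_t+O(1/t)$. Hence $\log r_{tj}=-v_j^T\xi_t-a_j^Ts_t+O(1)$, and by Step 2,

$$a_j^Ts_t=(1-v_j^T\hat\theta)\log t-\log(t\,r_{tj})+O(\log^{1/2}t).$$

Lemma 1 gives $s_t=\hat s\log t+O(\log^{3/4}t)$, where $\hat s$ is the least-norm solution of $a_j^Ts\ge1-v_j^T\hat\theta$. This system is feasible by (S).

The vector $\hat s$ lies in the span of the $a_j$, which is contained in $\operatorname{range}(Z^T)$. The substitution $s=Z^Tu$ with $u\in\operatorname{range}(Z)$ turns its defining problem into Eq. 6. So $\hat s=Z^T\hat u$ and $(Z^+)^T\hat s=\hat u$, which proves Theorem 1. □

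### A.2 THE ERROR OF THE BEST WEIGHTS

We use two elementary Gaussian facts.

**(G1)** If $g\sim\mathcal N(0,I)$ and $c$ is deterministic, then $\|c\odot g\|=\|c\|+O_P(\|c\|_\infty)$. Indeed, for $c\ne0$,
$$\mathbb E(\|c\odot g\|-\|c\|)^2\le\operatorname{Var}(\|c\odot g\|^2)/\|c\|^2\le2\|c\|_\infty^2.$$

**(G2)** The maximum of $k$ centered Gaussian variables with variances at most $s^2$ is at most $s(\sqrt{2\log k}+O_P(1))$. This follows from the union bound.

**Theorem 2.** *In the model of Section 4.1, assume (A1)–(A3). Suppose that $2\|\delta\|^2/\sigma\to\tau<\infty$ and $R\to R_0$, with $(\tau,R_0)\ne(0,0)$. Then, in probability,*

$$\inf_{\theta\in\mathcal C}\operatorname{Err}(\theta)\to\Phi(-\tau/R_0),$$

*where the limit is $0$ if $R_0=0$. The same limit holds for $\mathcal C_0$, even without (A3). The difference of the sample means, with its best bias, has limiting error $\Phi(-\tau)$.*

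*Proof.* We work in an eigenbasis of $\Sigma$ and write $x_i=\mu+y_i\delta+\Sigma^{1/2}g_i$. Let $\bar g=n^{-1/2}\sum_{y_i=1}g_i$, which is standard normal. Put $D=R\sigma$ and $\varrho=\sqrt{2\log\rho}$. By (A1), $\sigma\to\infty$, $\varrho\to\infty$ and $\varrho=O(\sigma)$.

The minimizer in Eq. 8 has the form $p_j=\lambda_j^2/(\lambda_j^2+\nu)$ with $\nu\ge0$. If $R>0$, then $\nu>0$ and $\|p\|=\sqrt n\,\varrho$.

*Step 1: reduction to a distance.* For $\omega\ne0$, let $s(\omega)=\omega^T\delta/\|\Sigma^{1/2}\omega\|$. The error equals $\frac12[\Phi(-s-c)+\Phi(-s+c)]$, where $c$ ranges over $\mathbb R$ as $b$ does. Its infimum over $b$ is $\Phi(-\max\{s,0\})$. For $\omega=0$ the infimum is $1/2$.

By scale invariance, we may assume $\sum_i\alpha_i=2$. Write the minority and majority totals of $\alpha$ as $1+\kappa$ and $1-\kappa$. Then

$$\omega=2\kappa\mu+2\delta+\Sigma^{1/2}\sum_i\alpha_iy_ig_i.$$

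By (G2) and (A2), uniformly in $\alpha$,

$$\omega^T\delta=2\|\delta\|^2+O_P\big(\sqrt{\delta^T\Sigma\delta\,\log N}\big)=\tau\sigma+o_P(\sigma). \tag{17}$$

Also,

$$\Sigma^{1/2}\omega=Y(\alpha)+2\Sigma^{1/2}\delta,\qquad Y(\alpha):=2\kappa\Sigma^{1/2}\mu+\Sigma\sum_i\alpha_iy_ig_i, \tag{18}$$

and $\|\Sigma^{1/2}\delta\|=o(\sigma)$. It therefore suffices to prove

$$\min_\alpha\|Y(\alpha)\|=D+o_P(\sigma). \tag{19}$$

For the difference of the sample means, $Y\sim\mathcal N(0,(1/n+1/N_-)\Sigma^2)$. By (G1), its norm is $\sigma+o_P(\sigma)$. This proves the last claim of the theorem.

*Step 2: the lower bound in Eq. 19.* There is nothing to prove if $R_0=0$, so assume $R_0>0$. Define $a\in\mathbb R^d$ by $a_j=\lambda_j(1-p_j)/(\sqrt nD)$. Then $\|a\|=1$ and $\|a\|_\infty\to0$. Since $\lambda_j^2(1-p_j)=\nu p_j$, the vector $\Sigma a$ is a positive multiple of $p$. Set

$$P_+=\frac1{\sqrt n}\sum_ja_j\lambda_j,\qquad P_-=\varrho\|\Sigma a\|=\frac1{\sqrt n}\sum_ja_j\lambda_jp_j.$$

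Then $0\le P_-\le P_+\le\sigma$ and $P_+-P_-=D$.

We test $Y$ against $\zeta=a\odot\bar g$. By (G1), $\|\zeta\|=1+o_P(1)$ and $\|\Sigma\zeta\|=\|\Sigma a\|+o_P(1)$. For a minority example,

$$\zeta^T\Sigma g_i=\frac1{\sqrt n}\sum_ja_j\lambda_j\bar g_j^2+\zeta^T\Sigma\big(g_i-\bar g/\sqrt n\big).$$

The first term has mean $P_+$ and variance at most $2$. The vectors $g_i-\bar g/\sqrt n$ are jointly independent of $\bar g$, and each has covariance at most $I$. Conditioning on $\bar g$ and applying (G2) gives

$$\min_{y_i=1}\zeta^T\Sigma g_i\ge P_+-O_P(\sqrt{\log 2n})=P_+-o_P(\sigma).$$

The majority examples are independent of $\zeta$, and $\sqrt{2\log N_-}\le\varrho+\sqrt{2\log n}$. Hence

$$\max_{y_i=-1}\zeta^T\Sigma g_i\le\|\Sigma\zeta\|\big(\varrho+o_P(\sigma)\big)=P_-+o_P(\sigma).$$

Because $\alpha\ge0$, these bounds imply, uniformly in $\alpha$,

$$\zeta^TY(\alpha)\ge D-2|\kappa|\sigma-2|\kappa|\,|\zeta^T\Sigma^{1/2}\mu|-o_P(\sigma). \tag{20}$$

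For $\mathcal C_0$ we have $\kappa=0$, and the lower bound follows by dividing by $\|\zeta\|$.

For $\mathcal C$, we need only consider $\alpha$ with $\|Y(\alpha)\|\le\sigma$, since $D\le\sigma$. Let $W=\|\Sigma^{1/2}\mu\|$ and $e=\Sigma^{1/2}\mu/W$. Testing $Y$ against $e$ gives

$$2|\kappa|W\le\sigma+2\max_i|e^T\Sigma g_i|=O_P(\sigma).$$

So $|\kappa|=O_P(\sigma/W)$ uniformly over these $\alpha$, and this is $o_P(1)$ by (A3). Moreover, $\zeta^T\Sigma^{1/2}\mu$ is a centered Gaussian with standard deviation at most $\|a\|_\infty W=o(W)$. Both terms containing $\kappa$ in Eq. 20 are therefore $o_P(\sigma)$, and the lower bound follows.

*Step 3: the upper bound in Eq. 19.* Fix $\varepsilon\in(0,1)$ and let $h=(1-\varepsilon)\,p\odot\bar g/\sqrt n$, which is nonzero almost surely. By (G1), $\|h\|\le(1-\varepsilon)\varrho+O_P(1)$. So $\|h\|+1\le(1-\varepsilon/2)\varrho$ with probability tending to one. Select the majority examples

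$$I=\big\{i:\ y_i=-1,\ \ \|h\|\le g_i^Th/\|h\|\le\|h\|+1\big\}. \tag{21}$$

Given such an $h$, the majority examples belong to $I$ independently, each with probability at least

$$(2\pi)^{-1/2}e^{-(\|h\|+1)^2/2}\ge(2\pi)^{-1/2}\rho^{-(1-\varepsilon/2)^2}.$$

Since $N_-=n\rho$, Chebyshev's inequality gives $|I|/n\to\infty$ in probability.

Take $\alpha_i=1/n$ on the minority class, $\alpha_i=1/|I|$ on $I$, and $\alpha_i=0$ elsewhere. Then $\kappa=0$. The average of the $g_i$ over $I$ is the sum of three vectors: $h$, a vector parallel to $h$ of length at most $1$, and a vector orthogonal to $h$. Given $h$ and $I$, the last is a centered Gaussian with covariance at most $|I|^{-1}$ times the identity. Therefore

$$\|Y(\alpha)\|\le\big\|\Sigma(\bar g/\sqrt n-h)\big\|+1+O_P\big(\sqrt{\operatorname{tr}\Sigma^2/|I|}\big). \tag{22}$$

The last two terms are $o_P(\sigma)$. The first equals $\|c\odot\bar g\|$ with $c_j=\lambda_j(1-(1-\varepsilon)p_j)/\sqrt n$. Here $\|c\|\le D+\varepsilon\sigma$ and $\|c\|_\infty\le1$. By (G1), $\|Y(\alpha)\|\le D+\varepsilon\sigma+o_P(\sigma)$. Since $\varepsilon$ is arbitrary, Eq. 19 holds for both $\mathcal C$ and $\mathcal C_0$. □

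### A.3 THE ERROR OF THE COMBINED METHOD

**Theorem 3.** *In the model of Section 4.1, assume (B1)–(B3). Then (S) holds with probability tending to one. On that event, Algorithm 1 with the step sizes of Theorem 1 satisfies $\lim_{t\to\infty}\operatorname{Err}(\theta_t)=\operatorname{Err}(\theta^\star)$. Moreover, $\operatorname{Err}(\theta^\star)\to0$ in probability.*

*Proof.* Keep the notation $g_i$ and $\bar g$ of Appendix A.2, and put

$$\epsilon_0^2=\frac n{\operatorname{tr}\Sigma},\qquad \epsilon_1^2=\frac nN+\frac{\log 2m}{\Delta^2}.$$

Since $\operatorname{tr}\Sigma\le d$, the assumptions give $n=o(d)$, $md=o(N)$, $\epsilon_0^2\log N\to0$ and $\epsilon_1^2(1+d/m)\to0$.

*Step 1: the maximum-margin classifier is short.* Let $P$ project onto the orthogonal complement of $\mu$ and $\delta$, and define

$$\omega^\circ=\frac{4\sqrt n}{\operatorname{tr}\Sigma}P\Sigma^{1/2}\bar g-\frac{2\mu}{\|\mu\|^2}.$$

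The variable $\|P\Sigma^{1/2}\bar g\|^2$ has mean within $2$ of $\operatorname{tr}\Sigma$ and variance at most $2\operatorname{tr}\Sigma$. It therefore equals $(1+o_P(1))\operatorname{tr}\Sigma$. By (B1), $\|\omega^\circ\|=O_P(\epsilon_0)$.

We have $\omega^{\circ T}x_i=-2+\omega^{\circ T}\Sigma^{1/2}g_i$. For majority examples, (G2) shows that the last term is uniformly $O_P(\epsilon_0\sqrt{\log N})=o_P(1)$. For minority examples, the same bound applies to the contribution of $g_i-\bar g/\sqrt n$. The remaining contribution is

$$\omega^{\circ T}\Sigma^{1/2}\bar g/\sqrt n=4+o_P(1)+O_P(1/\|\mu\|)=4+o_P(1).$$

So all training margins of $(\omega^\circ,0)$ equal $2+o_P(1)$, uniformly. With probability tending to one the training set is separable, and

$$\|\hat\theta\|\le\|\omega^\circ\|=O_P(\epsilon_0). \tag{23}$$

*Step 2: its validation margins.* Averaging the minority constraints in Eq. 5 gives

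$$\hat\theta^T(\mu+\delta,1)\ge1-\|\hat\theta\|\,\|\Sigma^{1/2}\bar g\|/\sqrt n\ge-O_P(1).$$

The validation set is independent of $\hat\theta$. By (G2) and Eq. 23, the minority validation margins differ from $\hat\theta^T(\mu+\delta,1)$ by $O_P(\epsilon_0\sqrt{\log 2m})=o_P(1)$. Hence

$$G:=\max_{j\ \text{minority}}(1-v_j^T\hat\theta)_+=O_P(1).$$

For the majority class we use the classical leave-one-out argument (Vapnik, 1998). Add one majority validation constraint to Eq. 5, and give an infeasible problem the value $+\infty$. Some set of at most $K+1$ constraints has the same value as the full problem. This follows from the KKT conditions and Carathéodory's theorem if the problem is feasible, and from Helly's theorem otherwise. So at most $K+1$ constraints have the property that deleting one strictly lowers the value.

If $\hat\theta$ exists and violates the added constraint, that constraint has this property, because $\hat\theta$ is unique. The $N_-+1$ majority examples are exchangeable, so this event has probability at most $(K+1)/(N_-+1)$. Since $md=o(N)$, with probability tending to one every majority validation example satisfies $v_j^T\hat\theta\ge1$.

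*Step 3: a feasible correction.* Let $f(x)=\delta^T\Sigma^{-1}(x-\mu)/\Delta^2$. On an example with label $y$, we have $f(x)-y\sim\mathcal N(0,\Delta^{-2})$. Let $\beta$ be the largest value of $|f(x)-y|$ on the validation set. Then $\beta=O_P(\sqrt{\log 2m}/\Delta)$, so $\beta\le1/2$ with probability tending to one. In that case $f$ separates the validation set. Since $\operatorname{range}(Z)=\mathbb R^K$ almost surely, (S) holds with probability tending to one.

Let $u^\circ$ be the coefficient vector of the affine function $G\,(f(x)+1-\beta)$. This function is at most $0$ on the majority validation examples, and at least $G(2-2\beta)\ge G$ on the minority ones. By Step 2, $u^\circ$ is feasible in Eq. 6. Therefore

$$\|Z^T\hat u\|^2\le\|Z^Tu^\circ\|^2\le3G^2\Big(4n+\sum_i(f(x_i)-y_i)^2+N\beta^2\Big)=O_P(N\epsilon_1^2).$$

*Step 4: the correction has small variance.* Let $\hat u_x$ be the first $d$ coordinates of $\hat u$, and let $\bar x_-$ be the majority sample mean. Then

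$$\|Z^T\hat u\|^2\ge\sum_{y_i=-1}\big(\hat u_x^T(x_i-\bar x_-)\big)^2.$$

After whitening by $\Sigma$, the centered majority scatter matrix is a standard Wishart matrix with $N_--1$ degrees of freedom. For $k\ge d$, the smallest singular value of a $k\times d$ standard Gaussian matrix is at least $\sqrt k-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$ (Davidson & Szarek, 2001). Since $d=o(N)$ and $N_-\sim N$, the right side is at least $\frac N2\|\Sigma^{1/2}\hat u_x\|^2$ with probability tending to one. Thus

$$\|\Sigma^{1/2}\hat u_x\|=O_P(\epsilon_1). \tag{24}$$

*Step 5: the test error.* Let $\hat\omega$ be the first $d$ coordinates of $\hat\theta$. On a test example of class $y$, the margin of $\theta^\star$ is Gaussian with mean $m_y=y\,\theta^{\star T}(\mu+y\delta,1)$. By Eqs. 23 and 24, its standard deviation is $O_P(\epsilon_0+\epsilon_1)=o_P(1)$.

Let $\tilde g_y\sim\mathcal N(0,I/m)$ be the average whitened noise of the validation examples of class $y$. Averaging their constraints in Eq. 6 gives

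$$m_y\ge1-|\hat\omega^T\Sigma^{1/2}\tilde g_y|-\|\Sigma^{1/2}\hat u_x\|\,\|\tilde g_y\|=1-O_P(\epsilon_0)-O_P\big(\epsilon_1\sqrt{d/m}\big).$$

Here we used the independence of $\hat\omega$ and $\tilde g_y$. So $m_y\ge1-o_P(1)$ for both classes, and $\operatorname{Err}(\theta^\star)\to0$.

Finally, $\theta^\star$ has a nonzero slope, because it separates a validation set containing both classes. The function $\operatorname{Err}$ is scale invariant and continuous at such a point. Theorem 1 therefore gives $\operatorname{Err}(\theta_t)\to\operatorname{Err}(\theta^\star)$. □

### A.4 THE EXPONENTIAL SEPARATION

**Theorem 4.** *Fix $n,m\ge1$ and $\varepsilon\in(0,1)$, and consider the problem in Eq. 11. The following limits hold in probability.*

*(a) If $N/d\to\infty$ and $\log N=o(d)$, then $\operatorname{Err}(\theta^\star)\to0$.*

*(b) If $N\to\infty$ and $\log N\le(1-\varepsilon)\frac d{2(n+m)}$, then $\inf_{\mathcal C^{all}}\operatorname{Err}\to1/2$.*

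*(c) If $\log N\ge(1+\varepsilon)\frac d{2(n+m)}$, then $\inf_{\mathcal C^{all}}\operatorname{Err}\to0$.*

*(d) In the regime of (a), one can append independent centered Gaussian coordinates of total variance at most $1$ to the inputs so that $\Pi=I$ almost surely, $\operatorname{Err}(\theta^\star)\to0$, and $\inf_{\mathcal C^{all}}\operatorname{Err}\to1/2$.*

*Proof.* In this problem,

$$\operatorname{tr}\Sigma\sim\operatorname{tr}\Sigma^2\sim d,\quad \|\mu\|^2=\mu^T\Sigma\mu=d^2,\quad \|\delta\|^2=d^{1/4},\quad \delta^T\Sigma\delta=d^{-3/4},\quad \Delta^2=d^{5/4}.$$

(a) These values satisfy (B1)–(B3), so Theorem 3 applies.

(b) The pooled sample has $n'=n+m$ minority examples. It satisfies (A1)–(A3) with $\sigma^2\sim d/n'$ and $\tau=0$. Eq. 10 gives $\liminf R\ge1-\sqrt{1-\varepsilon}>0$. Every subsequence has a further subsequence along which $R$ converges, and there Theorem 2 gives the limit $\Phi(0)=1/2$.

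(c) Discarding majority examples only shrinks $\mathcal C^{all}$, so we may assume $\log N=O(d)$. Apply the selection in Eq. 21 to the pooled sample, now with $h=\bar g/\sqrt{n'}$. Since $\|h\|=\sqrt{d/n'}+O_P(1)$, each majority example is selected with conditional probability at least $\exp(-d/(2n')-O_P(\sqrt d))$. Hence $|I|$ is exponential in $d$ with probability tending to one.

The first term of Eq. 22 now vanishes, so Eq. 18 gives $\|\Sigma^{1/2}\omega\|=O_P(1)$. The first equality in Eq. 17 gives $\omega^T\delta=2d^{1/4}+O_P(d^{1/8})$. Thus $s(\omega)\to\infty$, and the error with the best bias tends to zero.

(d) Append $k\ge N$ coordinates, each of variance $\upsilon/k$, where $0<\upsilon\le1$. We mark padded vectors with primes. The columns of $Z'$ are almost surely linearly independent, so $\Pi=I$. Padding adds at most $1$ to $\operatorname{tr}\Sigma^2$ and leaves the other quantities used in (b) unchanged. The proof of (b) therefore applies for any choice of $k$ and $\upsilon$.

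It remains to choose them so that the error of the padded limit tends to zero. Fix $d$, an unpadded sample satisfying (S), and a signed test input $z$. Let $\Gamma=Z'^TZ'$. By duality and Step 3 of the proof of Theorem 1, the test margin of the padded limit is

$$z'^TZ'\alpha+(\Gamma^{-1}Z'^Tz')^T\hat s. \tag{25}$$

Here $\alpha$ maximizes $\mathbf 1^T\alpha-\frac12\alpha^T\Gamma\alpha$ over $\alpha\ge0$, and $\hat s$ is the least-norm solution of

$$(\Gamma^{-1}Z'^Tv_j')^Ts\ge1-v_j'^TZ'\alpha\quad\text{for all } j. \tag{26}$$

We use the standard fact that the solution of a strongly convex quadratic program depends continuously on its data wherever its linear inequalities are strictly feasible.

As $k\to\infty$, the law of large numbers gives $\Gamma\to Z^TZ+\upsilon I$, $Z'^Tv_j'\to Z^Tv_j$ and $Z'^Tz'\to Z^Tz$. In this limit, $Z\alpha$ is the first block of the least-norm solution $(\theta,\xi)$ of $Z^T\theta+\sqrt\upsilon\,\xi\ge\mathbf 1$. Now let $\upsilon\to0$. That block tends to $\hat\theta$, and $(Z^TZ+\upsilon I)^{-1}Z^T\to Z^+$.

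The system in Eq. 26 therefore tends to $(Z^+v_j)^Ts\ge1-v_j^T\hat\theta$. By (S), the vectors $Z^+v_j$ lie in an open halfspace. So this system is strictly feasible, and (S) also holds for the padded data sufficiently near the limit. Consequently Eq. 25 tends to $z^T\theta^\star$ in probability, as $k\to\infty$ and then $\upsilon\to0$.

Count the error as $1$ whenever (S) fails. Since $z^T\theta^\star\ne0$ almost surely, bounded convergence lets us choose $\upsilon$ and then $k$, depending only on the problem parameters, so that the expected padded error exceeds the expected unpadded error by at most $1/d$. The latter tends to zero by (a). Markov's inequality completes the proof of Theorem 4. □
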